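\documentclass{article}
\usepackage[english]{babel}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{problem}{Problem}
\newtheorem{question}{Question}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\last}{\operatorname{last}}

\title{Arrow's single-peaked domains, typical richness,\\ and the iterated logarithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A domain of linear orders is $r$-rich if each alternative occupies each of the first $r$ positions in some order. Markstr\"om, Riis and Zhou showed that the richness of a maximal Arrow's single-peaked domain on $n\geq3$ alternatives lies between 2 and $\lfloor n/2\rfloor+1$. We ask where in this interval a typical domain is found.

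We prove that a uniformly random maximal Arrow's single-peaked domain has expected richness $\log^*n+O(1)$, where $\log^*$ is the iterated logarithm. The proportion with richness 3 is of order $1/n$, with richness 4 of order $1/\log n$, with richness 5 of order $1/\log\log n$, and so on for each fixed richness. For every attainable $j\geq1$, the proportion with richness at least $\log^*n+j$ is $2^{-(j+\log^*j)^2+O(j)}$. After subtracting $\log^*n$, the richness converges in distribution along every sequence with $n_{i+1}=2^{n_i}$, but not along all integers. These results hold both for labelled domains and for isomorphism classes.

As an application we show that the first tree of a uniformly random regular vine has, in expectation, $\log_2n+O(1)$ internal vertices and diameter $2\log^*n+O(1)$.
\end{abstract}

\section{Introduction}

Black \cite{black} showed that majority cycles disappear when all preferences are single-peaked on one axis. Arrow \cite{arrow} observed that it suffices for each triple of alternatives to have an axis of its own. The resulting class is large, but its maximal members have much in common with Black's domain. Slinko \cite{slinko} proved that each of them has $2^{n-1}$ orders on $n$ alternatives, allows exactly two alternatives in last place, and allows every alternative in first place.

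Markstr\"om, Riis and Zhou \cite{MRZ} introduced richness as a way of telling these domains apart. They proved that it ranges from 2 to $\lfloor n/2\rfloor+1$, with Black's domain at the upper end, and they described and counted the domains of richness 2. They also computed the richness of every domain with $n\leq9$. At $n=9$ the possible values are 2, 3, 4 and 5, and about 98\% of the isomorphism classes take one of the two middle values.

Tran, Tran and Tsujie \cite{TTT} have since shown that maximal Arrow's single-peaked domains are equivalent to the regular vines of Bedford and Cooke \cite{BC}, which had been enumerated in \cite{MN,JCK}. They used this to count the domains and to give a structural characterisation of each richness value, solving a problem from \cite{MRZ}. An enumeration by Karpov, based on binary matrices, is also discussed in \cite{TTT}. These works tell us how many domains there are and how to read off the richness of each. As far as we know, it has not been asked how rich most of them are when $n$ is large.

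In this paper we answer that question. The small cases might suggest that the bulk of the distribution stays near the middle of the allowed interval. In fact the expected richness is
\[
\log^*n+O(1),
\]
where $\log^*n$ counts how many times the binary logarithm must be applied to bring $n$ down to at most 1. So the typical richness is unbounded, but raising it by one requires exponentiating the number of alternatives.

In Section~\ref{sec:gen} we grow a uniformly random domain one alternative at a time. The construction is known, and our contribution is its analysis. In Section~\ref{sec:rich} we determine the lower tail of the richness up to absolute constant factors, and the upper tail up to a linear error in a quadratic exponent. We then show that passing from $\lfloor\log_2n\rfloor$ to $n$ alternatives raises the richness by exactly one, with probability tending to 1. In Section~\ref{sec:vines} we apply the same estimates to random regular vines, and we close with a short discussion.

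\section{Notation and definitions}

A \emph{domain} is a set of linear orders on a finite set $X$ of alternatives, usually $[n]=\{1,\ldots,n\}$. Orders are written from best to worst. A domain on $[n]$ is \emph{unitary} if $12\ldots n$ is one of its orders. We write $D|_S$ for the restriction of $D$ to $S\subseteq X$.

A domain is \emph{Arrow's single-peaked} if each triple has a member which no order places last within that triple. Throughout, a \emph{maximal domain} means an Arrow's single-peaked domain which is maximal under inclusion. The only external result needed in Sections~\ref{sec:gen} and~\ref{sec:rich} is the following theorem of Slinko \cite{slinko}: \emph{an Arrow's single-peaked domain on $n$ alternatives has at most $2^{n-1}$ orders, with equality if and only if it is maximal.}

\begin{definition}[\cite{MRZ}]
The \emph{richness} $R(D)$ is the largest $r$ for which each alternative receives each of the ranks $1,\ldots,r$ in some order of $D$.
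\end{definition}

We write $\sigma[k]$ for the set of the first $k$ alternatives in the order $\sigma$. The sets $\sigma[k]$ with $\sigma\in D$ are the \emph{top $k$-sets} of $D$, or simply its \emph{top sets}. For $S\subseteq X$, let $\last(S)$ be the set of alternatives which come last in some order of $D|_S$. The members of $\last(X)$ are called \emph{terminal}.

All logarithms have base 2. Put $\ell_0(x)=x$ and $\ell_{h+1}(x)=\log\ell_h(x)$. Then $\log^*x$ is the least $h$ with $\ell_h(x)\leq1$. Implied constants are absolute unless we say otherwise.

\section{Random generation of Arrow's single-peaked domains}\label{sec:gen}

\subsection{Top sets}

The three lemmas in this subsection are versions of known facts, see \cite{slinko,KS,TTT}. We prove them in the form in which they will be used.

\begin{lemma}\label{lem:top}
Let $D$ be a maximal domain.
\begin{enumerate}
\item Every top set $S$ with $|S|\geq2$ has $|\last(S)|=2$. The orders of $D$ are exactly those obtained by filling the ranks from the bottom, each time choosing a member of $\last(S)$, where $S$ is the set of unused alternatives. Equivalently, they are the orders whose initial segments are all top sets.
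\item If $S$ is a non-empty top set then $D|_S$ is maximal, and its top sets are the top sets of $D$ contained in $S$. The intersection of two top sets is a top set.
\item Each alternative comes first in some order.
\end{enumerate}
\end{lemma}
\begin{proof}
The condition on triples gives $|\last(S)|\leq2$ for every $S$. The procedure therefore produces at most $2^{n-1}$ orders. It produces all $2^{n-1}$ orders of $D$, so it produces no others and has two options whenever $|S|\geq2$. If $S$ and $S\setminus\{y\}$ are top sets, with $y\in S$, then $y\in\last(S)$. This proves (1).

Started from $S$, the procedure gives $2^{|S|-1}$ orders of $D|_S$. Hence these are all the orders of $D|_S$, this domain is maximal, and its top sets are top sets of $D$. If $U$ is any top set of $D$ then $U\cap S$ is a top set of $D|_S$. This proves (2). For (3), avoid choosing the given alternative until the end.
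\end{proof}

Thus a uniformly random $\sigma\in D$ is generated by $n-1$ tosses of a fair coin. Given $\sigma[k]=S$, its first $k$ entries form a uniformly random order of $D|_S$, independent of the other entries.

Richness was characterised in terms of vines in \cite[Theorem 5.6]{TTT}. We use the following variant, whose last condition comes from a standard Helly argument.

\begin{lemma}\label{lem:disjoint}
For a maximal domain $D$ on $n$ alternatives and $1\leq k\leq n$, the following are equivalent:
(a) $R(D)>k$;
(b) no alternative lies in all top $k$-sets;
(c) $D$ has two disjoint top $k$-sets.
\end{lemma}
\begin{proof}
Clearly each of (a) and (c) implies (b). Assume (b), and let $x$ be any alternative. Some $\sigma\in D$ gives $x$ a rank $l>k$, so $x\in\last(S)$ whenever $x\in S\subseteq\sigma[l]$. Running the procedure from $\sigma[l]$, we can postpone choosing $x$ for as long as we wish. So $x$ receives all the ranks $1,\ldots,l$, and (a) follows.

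Next take a minimal family of top $k$-sets with empty intersection. Suppose it has three distinct members $S_1,S_2,S_3$. Choose $x_i$ lying in every member except $S_i$. An order beginning with $S_i$ puts $x_i$ last among $x_1,x_2,x_3$, which cannot happen for all three $i$. So the family has two members, and (c) follows.
\end{proof}

Let $D$ be a maximal domain on $X$, where $|X|=n$. Given $\sigma=x_1\ldots x_n\in D$ and a new alternative $x$, let $D^\sigma$ consist of the orders
\begin{equation}\label{eq:ext}
\tau\,x\,x_{k+1}\ldots x_n,\qquad 0\leq k\leq n,\quad \tau\in D|_{\sigma[k]},
\end{equation}
where $\tau$ is empty if $k=0$. This is a case of the concatenation and shuffle construction of Karpov and Slinko \cite{KS}. It corresponds to the step by which vines are generated in \cite{MN,JCK}.

\begin{lemma}\label{lem:ext}
The map $\sigma\mapsto D^\sigma$ is a bijection from $D$ to the maximal domains on $X\cup\{x\}$ which have $x$ as a terminal alternative and restrict to $D$. The top sets of $D^\sigma$ are those of $D$ and the sets $\sigma[k]\cup\{x\}$, $0\leq k\leq n$.
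\end{lemma}
\begin{proof}
There are $1+\sum_{k=1}^n2^{k-1}=2^n$ orders in \eqref{eq:ext}, and deleting $x$ from any of them leaves an order of $D$. If $u$ precedes $v$ in $\sigma$ then $u$ is never last in $\{u,v,x\}$. So $D^\sigma$ is a maximal domain of the required kind. Its top sets can be read from \eqref{eq:ext}, and they determine $\sigma$.

Conversely, let $E$ be a domain of this kind. Its top sets without $x$ are those of $D$. Since $x\in\last(S)$ whenever $x\in S$, the procedure for $E$ has only one way to continue without choosing $x$. The top sets containing $x$ therefore form a chain $C_k\cup\{x\}$, $0\leq k\leq n$, in which $C_k$ is a top $k$-set of $D$. By Lemma~\ref{lem:top}(1) we have $C_k=\sigma[k]$ for some $\sigma\in D$, and $E=D^\sigma$.
\end{proof}

\subsection{The growth process}

Start from the domain $D_1$ on one alternative. Given $D_t$, choose $\sigma_t\in D_t$ uniformly at random and put
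\[
D_{t+1}=D_t^{\sigma_t},
\]
with $t+1$ as the new alternative. By Lemma~\ref{lem:ext}, $D_n$ is uniformly distributed over the unitary maximal domains on $[n]$, of which there are $2^{(n-1)(n-2)/2}$. Moreover $D_n$ determines $\sigma_1,\ldots,\sigma_{n-1}$, so conditioning on $D_n$ is the same as conditioning on the whole past.

Top sets are never lost, and each appears at the time given by its largest element. For $1\leq k\leq s$, the only top $k$-set with largest element $s$ is
\begin{equation}\label{eq:birth}
\sigma_{s-1}[k-1]\cup\{s\},
\end{equation}
where $\sigma_0$ is the empty order. We will use the following symmetry several times.

\begin{lemma}\label{lem:rename}
Rename the alternatives of $D_t$ so that $\sigma_t$ becomes $12\ldots t$. The resulting domain has the same distribution as $D_t$.
\end{lemma}
\begin{proof}
Regard orders as maps from ranks to alternatives. The pair $(D_t,\sigma_t)$ is uniform among the pairs $(D,\sigma)$ with $D$ unitary and maximal and $\sigma\in D$. The map $(D,\sigma)\mapsto(\sigma^{-1}D,\sigma^{-1})$ is an involution on these pairs.
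\end{proof}

An isomorphism class whose domains have $g$ automorphisms contains $n!/g$ domains on $[n]$, of which $2^{n-1}/g$ are unitary. Hence every isomorphism invariant of $D_n$ is distributed as for a uniformly random labelled maximal domain. It also follows that the number $N_n$ of labelled maximal domains satisfies
\begin{equation}\label{eq:count}
N_n=n\,2^{n-3}N_{n-1},
\end{equation}
in agreement with \cite{MN,JCK}. The data in \cite{MRZ} count isomorphism classes instead, but this makes little difference.

\begin{proposition}\label{prop:iso}
For $n\geq3$, the proportion of isomorphism classes having a given property is within a factor 2 of the probability that $D_n$ has it. The two numbers also differ by at most $2^{4-n}$.
\end{proposition}
\begin{proof}
An automorphism which fixes a terminal alternative fixes the chain of top sets containing it, and so is the identity. Thus $g\leq2$. The uniform measure on classes has density $g/(1+p)$ with respect to the distribution of the class of $D_n$, where $p=\PP(g=2)$. It remains to show that $p\leq2^{4-n}$.

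In any maximal domain half of the orders end with the two terminal alternatives. By Lemma~\ref{lem:rename}, the event that $n-1$ and $n$ are terminal in $D_n$ is therefore independent of the isomorphism class. Condition on this event, which says that $\sigma_{n-1}$ ends with $n-1$. The rest of $\sigma_{n-1}$ is then a uniform order $\sigma'$ of $D_{n-2}$, independent of $\sigma_{n-2}$. A non-trivial automorphism exchanges $n-1$ and $n$, and so induces an automorphism of $D_{n-2}$ taking $\sigma_{n-2}$ to $\sigma'$. At most two of the $2^{n-3}$ values of $\sigma'$ allow this.
\end{proof}

\subsection{How often a top set is used}

By \eqref{eq:birth}, a top set is extended by a new alternative only when it begins one of the orders $\sigma_t$. Our first estimate says that a small set which appears late is rarely used. Put
\[
M(t,k)=\max\sigma_t[k].
\]

\begin{lemma}\label{lem:rare}
For $1\leq k\leq s\leq t$ we have $\PP(M(t,k)=s\mid D_s)\leq2^{k-s}$, with equality when $t=s$.
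\end{lemma}
\begin{proof}
The alternative $s$ is terminal in $D_s$. It lies in $\sigma_s[k]$ exactly when it is passed over in the first $s-k$ tosses. This gives the case $t=s$.

By \eqref{eq:ext}, the order obtained by deleting $t+1$ from $\sigma_{t+1}$ can be generated as follows. Choose a length $l$ from a distribution depending only on $t$, and replace the first $l$ entries of $\sigma_t$ by a uniform order of $D_t|_{\sigma_t[l]}$. Given $D_t$, the result is again uniform in $D_t$. If $M(t+1,k)=s\leq t$ then the deletion does not affect the first $k$ entries. Hence
\[
\PP(M(t+1,k)=s\mid D_t)\leq\PP(M(t,k)=s\mid D_t),
\]
and the lemma follows by induction on $t$.
\end{proof}

The symmetry in Lemma~\ref{lem:rename} turns this upper bound into a lower bound. Since few different $m$-sets are used, a typical one is used many times, and $[m]$ is distributed like a typical one. Let $d_t(S)$ be the number of top sets of $D_t$ which have size $|S|+1$ and contain $S$.

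\begin{lemma}\label{lem:degree}
For $1\leq m\leq n$ and every integer $d\geq0$,
\[
\PP\big(d_n([m])\leq d\big)=\PP\big(d_n(\sigma_n[m])\leq d\big)\leq\frac{(d+1)(\log n+3)}{n-m+1}.
\]
\end{lemma}
\begin{proof}
The equality follows from Lemma~\ref{lem:rename}. Call the common value $q_n$. Since $d_t([m])$ is non-decreasing in $t$, the sequence $q_t$ is non-increasing.

Whenever $\sigma_t[m]=S$ we have $d_{t+1}(S)=d_t(S)+1$. So for each $S$ there are at most $d+1$ times $t$ with $\sigma_t[m]=S$ and $d_t(S)\leq d$. By \eqref{eq:birth} and Lemma~\ref{lem:rare}, the expected number of distinct sets among $\sigma_m[m],\ldots,\sigma_n[m]$ is at most
\[
\sum_{s\geq m}\min\{1,n2^{m-s}\}\leq\log n+3.
\]
Therefore $(n-m+1)q_n\leq\sum_{t=m}^nq_t\leq(d+1)(\log n+3)$.
\end{proof}

\section{Richness in random Arrow's single-peaked domains}\label{sec:rich}

Write $R_n=R(D_n)$. If we remove the largest elements from two disjoint top $(k+1)$-sets of $D_{n+1}$, we get two disjoint top $k$-sets of $D_n$. So Lemma~\ref{lem:disjoint} gives $R_n\leq R_{n+1}\leq R_n+1$. Also $R_2=2$.

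The next proposition is the source of the iterated logarithm. Starting from $m$ alternatives, the process gains one unit of richness within roughly $2^m$ steps. If $R_m$ is small compared with $m$, it is unlikely to gain two in much less time.

\begin{proposition}\label{prop:step}
Let $m\geq2$.
\begin{enumerate}
\item Let $n\geq m$, condition on $D_m$, and let $A$ and $B$ be disjoint non-empty top sets of $D_m$. With probability at least $1-2^{m+3}(\log n)/n$ there are distinct $a,b>m$ such that $A\cup\{a\}$ and $B\cup\{b\}$ are top sets of $D_n$. In particular
\[
\PP(R_n=R_m\mid D_m)\leq\frac{2^{m+3}\log n}{n}.
\]
\item Let $k,n\geq1$. On the event $R_{m-1}\leq k$ we have
\[
\PP(R_n\geq k+2\mid D_m)\leq n\,2^{k+1-m}.
\]
\end{enumerate}
\end{proposition}
\begin{proof}
(1) We may assume $n\geq2m$, since otherwise the bound is trivial. Each $D_t$ is unitary, so the largest element of a top set $S$ belongs to $\last(S)$. We can therefore run the process with independent fair coins $\xi(t,k)$, $2\leq k\leq t$, where heads means that rank $k$ in $\sigma_t$ goes to $M(t,k)$. We have $M(t,t)=t$ and, by \eqref{eq:birth},
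\[
M(t,k-1)=
\begin{cases}
M\big(M(t,k)-1,\,k-1\big)&\text{if $\xi(t,k)$ is heads,}\\
M(t,k)&\text{otherwise.}
\end{cases}
\]
By induction, the numbers $M(t,k)$ with $k\geq m$ depend only on coins whose second index exceeds $m$. The same is then true of
\[
Z=\{t: m\leq t<n,\ \sigma_t[m]=[m]\},
\]
because $\sigma_t[m]=[m]$ if and only if $M(t,m)=m$. Note that $|Z|=d_n([m])$.

The domain $D_m$ depends only on the coins with $t<m$, so it is independent of $Z$. For $t\in Z$, the first $m$ entries of $\sigma_t$ are selected from $D_m$ by the coins $\xi(t,k)$ with $k\leq m$. Given $D_m$ and $Z$, these $|Z|$ orders are thus independent and uniform in $D_m$. Each has $A$ as an initial segment with probability at least $\varepsilon=2^{1-m}$. By Lemma~\ref{lem:degree}, the probability that none of them does is at most
\[
\EE(1-\varepsilon)^{|Z|}
=\sum_{d\geq0}\varepsilon(1-\varepsilon)^d\,\PP(|Z|\leq d)
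\leq\frac{\log n+3}{\varepsilon(n-m+1)}
\leq\frac{2^{m+2}\log n}{n}.
\]
The same holds for $B$. If $A$ begins $\sigma_t$ and $B$ begins $\sigma_{t'}$ then $t\neq t'$, and we take $a=t+1$, $b=t'+1$. For the last assertion choose $A$ and $B$ of size $R_m-1$.

(2) Suppose that $D_n$ has two disjoint top $(k+1)$-sets. Removing their largest elements leaves disjoint sets $\sigma_t[k]$ and $\sigma_{t'}[k]$ with $t,t'<n$. As $R_{m-1}\leq k$, they are not both contained in $[m-1]$. So $M(t,k)\geq m$ for some $t<n$. By Lemma~\ref{lem:rare} this has conditional probability at most $n\sum_{s\geq m}2^{k-s}=n2^{k+1-m}$.
\end{proof}

\begin{corollary}\label{cor:chain}
There is a constant $C_0$ such that, if $\ell_h(n)\geq8$ and $2\leq m\leq\lceil\ell_h(n)/4\rceil$, then
\[
\PP(R_n<R_m+h\mid D_m)\leq C_0/\ell_h(n).
\]
\end{corollary}
\begin{proof}
Write $\ell_i=\ell_i(n)$ and $n_i=\lceil\ell_i/4\rceil$, so that $m\leq n_h\leq\cdots\leq n_0\leq n$. For $i<h$, Proposition~\ref{prop:step}(1) bounds the conditional probability that $R_{n_i}=R_{n_{i+1}}$ by
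\[
64\,\ell_{i+1}2^{-3\ell_{i+1}/4}=O(1/\ell_{i+1}).
\]
Since $\ell_i\geq2\ell_{i+1}$, these bounds sum to $O(1/\ell_h)$.
\end{proof}

\subsection{Domains of low richness}

To get bounds of the right order we need a precise starting point, which will be richness 3. Let $G(D)$ be the graph on the alternatives whose edges are the top 2-sets of $D$. The graph $G(D_{t+1})$ arises from $G(D_t)$ by joining $t+1$ to the first alternative of $\sigma_t$. Hence $G(D)$ is a tree for every maximal $D$. Let $I(D)$ be its number of \emph{internal} vertices, those of degree at least 2, and put $I_t=I(D_t)$.

The proof of the next lemma shows that $I_t$ grows at least as fast as Morris's approximate counter \cite{morris}.

\begin{lemma}\label{lem:internal}
For $t\geq3$ we have $\EE\,2^{-I_t}\leq2/(t+1)$.
\end{lemma}
\begin{proof}
We have $I_{t+1}=I_t+1$ if $\sigma_t$ starts with a leaf, and $I_{t+1}=I_t$ otherwise. Condition on $D_t$ and on $S=\sigma_t[I_t+1]$. The set $S$ contains a leaf, and that leaf is first in at least one of the $2^{I_t}$ orders of $D_t|_S$. So $\PP(I_{t+1}>I_t\mid D_t)\geq2^{-I_t}$. With $f_t=\EE\,2^{-I_t}$ this gives
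\[
f_{t+1}\leq f_t-\tfrac12\EE\,4^{-I_t}\leq f_t-\tfrac12f_t^2.
\]
Hence $1/f_{t+1}\geq1/f_t+1/2$, and $f_3=1/2$.
\end{proof}

The first part of the following is the labelled form of the count of richness 2 in \cite{MRZ}.

\begin{proposition}\label{prop:three}
For $n\geq3$ we have $\PP(R_n=2)=2^{3-n}$ and
\[
\frac1{4n}\leq\PP(R_n\leq3)\leq\frac8n.
\]
\end{proposition}
\begin{proof}
By Lemma~\ref{lem:disjoint}, $R_t=2$ if and only if $G(D_t)$ is a star. This holds for $t=3$. If it holds at time $t\geq3$, then the centre lies in $\sigma_t[2]$ and comes first with probability $1/2$. This proves the formula.

Take $m=\lceil\log n\rceil+4$. Then $\PP(R_{m-1}=2)=2^{4-m}\geq1/(2n)$. Given this event, Proposition~\ref{prop:step}(2) shows that $R_n\geq4$ has probability at most $n2^{3-m}\leq1/2$. This proves the lower bound.

For the upper bound let $n\geq4$, and let $D$ be a labelled maximal domain with $R(D)\leq3$. Some alternative $a$ lies in all its top 3-sets. Let $D'$ be the restriction of $D$ to the other alternatives. The ranks $4,\ldots,n$ can be filled in $2^{n-3}$ ways, each leaving a set $\{a,u,v\}$ in which either of $u,v$ can come first. So $|D'|=2^{n-2}$ and $D'$ is maximal. The top sets of $D$ of size at least 3 are exactly the sets $S\cup\{a\}$, where $S$ is a top set of $D'$ of size at least 2.

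To recover $D$ from $a$ and $D'$ it thus suffices to specify, for each edge $uv$ of $G(D')$, the two top 2-sets inside $\{a,u,v\}$. If $v$ is internal in $G(D')$, with neighbours $u$ and $w$, then $\{a,v\}=\{a,u,v\}\cap\{a,v,w\}$ is a top set of $D$. Every edge has an internal end, since $n-1\geq3$. So an edge with two internal ends leaves no choice, and each of the $n-1-I(D')$ other edges leaves at most two choices. By \eqref{eq:count} and Lemma~\ref{lem:internal},
\[
\PP(R_n\leq3)\leq\frac{nN_{n-1}}{N_n}\,\EE\,2^{n-1-I_{n-1}}=4\,\EE\,2^{-I_{n-1}}\leq\frac8n.\qedhere
\]
\end{proof}

We can now determine the whole lower tail. Note that $r$ may grow with $n$.

\begin{theorem}\label{thm:low}
There is a constant $C$ such that, for all $n\geq3$ and $3\leq r\leq\log^*n+2$,
\[
\frac1{128\,\ell_{r-3}(n)}\leq\PP(R_n\leq r)\leq\frac{C}{\ell_{r-3}(n)}.
\]
\end{theorem}
\begin{proof}
Put $h=r-3$ and $\ell_i=\ell_i(n)$, so that $\ell_h>1$. For the upper bound we may assume $\ell_h\geq8$. Let $m=\lceil\ell_h/4\rceil$. If $R_n\leq r$ then $R_m\leq3$ or $R_n<R_m+h$. By Proposition~\ref{prop:three} and Corollary~\ref{cor:chain}, these events have total probability at most $(32+C_0)/\ell_h$.

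For the lower bound put $n_i=\lfloor16\ell_i\rfloor$ for $0\leq i\leq h$. Fix $i<h$ and write $x=\ell_{i+1}$. Since $2^y\geq y+1$ for $y\geq1$, we have $x\geq h-i$, and so $r-i\leq x+3$. On the event $R_{n_{i+1}}\leq r-i-1$, Proposition~\ref{prop:step}(2) gives
\[
\PP(R_{n_i}>r-i\mid D_{n_{i+1}})\leq n_i2^{r-i-n_{i+1}}\leq2^{(x+4)+(x+3)-(16x-1)}\leq2^{-6(h-i)}.
\]
The sum over $i<h$ is less than $1/2$. As $n\leq n_0$, we obtain
\[
\PP(R_n\leq r)\geq\tfrac12\PP(R_{n_h}\leq3)\geq\frac1{8n_h}\geq\frac1{128\,\ell_h}.\qedhere
\]
\end{proof}

For fixed $r\geq3$ these results give $\PP(R_n\leq r-1)=o(\PP(R_n\leq r))$. With Proposition~\ref{prop:iso}, this determines the long-run behaviour of the columns $r\geq3$ in Table~1 of \cite{MRZ}.

\begin{corollary}
Fix $r\geq3$. As $n\to\infty$, the proportion of maximal Arrow's single-peaked domains with richness exactly $r$ is $\Theta(1/\ell_{r-3}(n))$, whether they are counted with labels or up to isomorphism.
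\end{corollary}

Our bounds do not identify the leading constant, even in the first case.

\begin{question}
Does $n\,\PP(R_n=3)$ converge, or does it oscillate with the fractional part of $\log n$?
\end{question}

\subsection{Domains of high richness}

We begin with the cost of reaching a high richness with few alternatives.

\begin{lemma}\label{lem:few}
For $k\geq1$ and $L\geq2k$,
\[
\PP(R_{2k}>k)\geq2^{-k^2}\qquad\text{and}\qquad\PP(R_L>k)\leq L\,2^{L-k^2+k}.
\]
\end{lemma}
\begin{proof}
By repeated use of \eqref{eq:birth}, a set $\{s_1<\cdots<s_k\}\subseteq[L]$ is a top set of $D_L$ if and only if $M(s_{i+1}-1,i)=s_i$ for all $i<k$. The $i$th of these events is determined by $D_{s_{i+1}}$. By Lemma~\ref{lem:rare} and successive conditioning, they all hold with probability at most
\begin{equation}\label{eq:product}
\prod_{i<k}2^{i-s_i},
\end{equation}
with equality if the $s_i$ are consecutive integers. So $\{k+1,\ldots,2k\}$ is a top set with probability $2^{-k(k-1)}$. Since $[k]$ is always a top set, the first bound follows.

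A set disjoint from $[k]$ has $s_i\geq k+i$ for each $i$. Summing \eqref{eq:product}, with at most $L$ choices for $s_k$, shows that some top $k$-set is disjoint from $[k]$ with probability at most $L2^{-(k-1)^2}$. By Lemma~\ref{lem:rename} the same holds with $\sigma_L[k]$ in place of $[k]$. On the other hand, given $D_L$, each top $k$-set equals $\sigma_L[k]$ with probability at least $2^{k-L}$. Hence $2^{k-L}\PP(R_L>k)\leq L2^{-(k-1)^2}$, which gives the second bound.
\end{proof}

The next theorem covers every value above $\log^*n$, up to the maximum found in \cite{MRZ}.

\begin{theorem}\label{thm:high}
Uniformly for $n\geq3$ and integers $j$ with $1\leq j\leq\lfloor n/2\rfloor+1-\log^*n$,
\[
\PP(R_n\geq\log^*n+j)=2^{-(j+\log^*j)^2+O(j)}.
\]
\end{theorem}
\begin{proof}
We first prove the upper bound. Let $T_k$ be the least $t$ with $R_t>k$. It is almost surely finite by Corollary~\ref{cor:chain}, and $2k\leq T_k<T_{k+1}$. Call the index $k$ \emph{early} if $T_{k+1}\leq2^{T_k/8}$. On the event $T_k=L$, Proposition~\ref{prop:step}(2) gives
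\[
\PP(k\text{ is early}\mid D_L)\leq2^{k+1-7L/8}\leq2^{1-3L/8}.
\]
Whether $k$ is early is known at time $T_{k+1}$, and $T_{k+i}\geq L+i$. So, given the process up to time $T_{k+1}$, some later index is early with probability at most $\sum_{i\geq1}2^{1-3(L+i)/8}\leq7\cdot2^{-3L/8}$. By Lemma~\ref{lem:few}, the probability that both $k$ and some later index are early is at most
\[
\sum_{L\geq2k}L\,2^{L-k^2+k}\cdot14\cdot2^{k-5L/4}=O\big(2^{-k^2+2k}\big).
\]
Summing over the smaller of the two indices, we see that with probability $1-O(2^{-k^2+2k})$ at most one of the indices $k,k+1,\ldots$ is early.

Suppose that this happens, and that $64\leq k\leq n$. The numbers $y_i=T_{k+i}/16$ are increasing, and $y_0\geq k/8\geq\log k$. If $k+i$ is not early then $y_{i+1}>2^{2y_i-4}\geq2^{y_i}$. Hence $\log^*y_i\geq\log^*k+i-2$ for all $i\geq0$. For $i=\log^*n-\log^*k+3$ this gives $T_{k+i}>n$, that is,
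\[
R_n\leq\log^*n+k-\log^*k+3.
\]
For $j\geq70$ take $k=j+\log^*j-5$. Then $64\leq k\leq n$ and $\log^*k\geq\log^*j-1$, so the right-hand side is less than $\log^*n+j$. Since $-k^2+2k=-(j+\log^*j)^2+O(j)$, the upper bound follows. For $j<70$ it is trivial.

For the lower bound let $r=\log^*n+j$ and $k=j+\log^*j+c$, where $c$ is a large constant integer. If $r-1\leq k$ then $\PP(R_n\geq r)\geq2^{-(r-1)^2}\geq2^{-k^2}$ by Lemma~\ref{lem:few}, because $2(r-1)\leq n$. Otherwise put
\[
h=r-1-k=\log^*n-\log^*j-c-1\geq1.
\]
Then $\log^*\ell_{h+c}(n)=\log^*j+1$, so $\ell_{h+c}(n)>j$. Thus $\ell_h(n)$ exceeds the result of applying $x\mapsto2^x$ to $j$ a total of $c$ times. We can fix $c$ so that this is at least $\max\{8k,2C_0\}$ for every $j\geq1$. Now $R_{2k}\geq k+1$ with probability at least $2^{-k^2}$. Given this, Corollary~\ref{cor:chain} shows that $R_n\geq k+1+h=r$ with probability at least $1/2$.
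\end{proof}

The two tails together answer our main question.

\begin{theorem}\label{thm:main}
For $n\geq3$ we have $\EE\,|R_n-\log^*n|=O(1)$, and in particular
\[
\EE R_n=\log^*n+O(1).
\]
For each fixed $j\geq1$, both $\PP(R_n\geq\log^*n+j)$ and $\PP(R_n\leq\log^*n-j)$ are bounded away from 0 for large $n$. The same statements hold for a uniformly random isomorphism class.
\end{theorem}
\begin{proof}
The upper bounds in Theorem~\ref{thm:high} have a bounded sum over $j$. Those in Theorem~\ref{thm:low} have a bounded sum over $r$, since $\ell_h(n)\geq2^{\log^*n-1-h}$ for $h<\log^*n$. This proves the first claim. The second follows from the lower bounds in the same theorems, as $\ell_{\log^*n-j-3}(n)$ is bounded in terms of $j$. Finally apply Proposition~\ref{prop:iso}.
\end{proof}

\subsection{Limit distributions}

Theorem~\ref{thm:main} shows that the fluctuations around $\log^*n$ do not disappear. We now show that they are almost entirely decided by the first $\lfloor\log n\rfloor$ alternatives.

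\begin{theorem}\label{thm:renorm}
In the growth process, as $n\to\infty$,
\[
\PP\big(R_n\neq R_{\lfloor\log n\rfloor}+1\big)=O\left(\frac{(\log\log n)^3}{\log n}\right).
\]
\end{theorem}
\begin{proof}
Let $n$ be large and put $m=\lfloor\log n\rfloor$, $K=\lceil\log m\rceil$ and $w=3K$. By Theorem~\ref{thm:high}, $\PP(R_{m+w}>K)=O(1/m)$. By Proposition~\ref{prop:step}(1), $\PP(R_n=R_{m-w})\leq2^{3-w}(m+1)$. On the event $R_{m+w}\leq K$, part (2) bounds the conditional probability that $R_n\geq R_{m+w}+2$ by $2^{K+2-w}$. So with probability $1-O(1/m)$,
\[
R_{m-w}+1\leq R_n\leq R_{m+w}+1\leq K+1.
\]
It remains to bound the probability that $R_{m-w}<R_{m+w}\leq K$. In that case $R_t=k+1$ and $R_{t+1}=k+2$ for some $t$ and $k$ with $m-w\leq t<m+w$ and $1\leq k<K$.

For such $t$ and $k$ let $S=\sigma_t[k]$. There are two disjoint top $(k+1)$-sets in $D_{t+1}$ but not in $D_t$. One of them must be $S\cup\{t+1\}$, and the other is a top set $A$ of $D_t$. Suppose that $D_t$ has distinct top $(k+1)$-sets $S\cup\{x\}$ and $S\cup\{y\}$. Both meet $A$, so $x,y\in A$. Take $z\in S$. Orders beginning with $S\cup\{y\}$, $S\cup\{x\}$ and $A$ put respectively $x$, $y$ and $z$ last in $\{x,y,z\}$, which is impossible.

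Hence $d_t(\sigma_t[k])\leq1$. By Lemma~\ref{lem:degree} this has probability $O((\log m)/m)$ for each pair $(t,k)$, and there are $O((\log m)^2)$ pairs.
\end{proof}

\begin{corollary}
Let $n_0\geq1$ be an integer and $n_{i+1}=2^{n_i}$. Then $R_{n_i}-\log^*n_i$ converges in distribution to an integer-valued random variable which is unbounded above and below. The full sequence $R_n-\log^*n$ does not converge in distribution. Both statements also hold for uniformly random isomorphism classes.
\end{corollary}
\begin{proof}
The bounds in Theorem~\ref{thm:renorm} are summable along $(n_i)$. By the Borel--Cantelli lemma, $R_{n_i}-\log^*n_i$ is almost surely eventually constant. The limit is unbounded in both directions by Theorem~\ref{thm:main}.

Now let $n$ run through $2,2^2,2^{2^2},\ldots$. Then $\lfloor\log(n+1)\rfloor=\lfloor\log n\rfloor$, so $\PP(R_{n+1}=R_n)\to1$ by Theorem~\ref{thm:renorm}. But $\log^*(n+1)=\log^*n+1$. A limit distribution for the full sequence would thus be invariant under a shift by 1, which is impossible. Proposition~\ref{prop:iso} gives the last assertion.
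\end{proof}

\section{Arrow's single-peaked domains and random regular vines}\label{sec:vines}

A \emph{regular vine} on $[n]$ is a sequence of trees. The first has vertex set $[n]$, and each later one is a spanning tree of the line graph of its predecessor, until a single vertex remains. Tran, Tran and Tsujie \cite[Theorem 4.6]{TTT} give a bijection between maximal domains and regular vines on $[n]$, under which the vertices of the $k$th tree correspond to the top $k$-sets. The first tree of the vine is then $G(D)$. So, up to the names of its vertices, $G(D_n)$ is the first tree of a uniformly random regular vine.

Uniformly sampled vines serve as candidate dependence structures in the random search method of Vatter and Nagler \cite{VN}. Our estimates describe their first trees in high dimension.

\begin{theorem}
Let $I_n$ be the number of internal vertices and $\Delta_n$ the diameter of the first tree of a uniformly random regular vine on $[n]$, where $n\geq3$. Then
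\[
\PP(|I_n-\log n|\geq x)\leq6\cdot2^{-x}\quad\text{for all }x>0,
\qquad\text{and}\qquad
\EE\,|\Delta_n-2\log^*n|=O(1).
\]
\end{theorem}
\begin{proof}
We work with $G(D_n)$. Lemma~\ref{lem:internal} and Markov's inequality give $\PP(I_n\leq\log n-x)\leq2^{1-x}$. If $I_n\geq\log n+x$ then some vertex $s\geq\log n+x$ is internal, and so $M(t,1)=s$ for some $t<n$. By Lemma~\ref{lem:rare} this has probability at most $n\sum_{s\geq\log n+x}2^{1-s}\leq2^{2-x}$.

By \eqref{eq:birth} and induction, every non-empty top set induces a connected subgraph of $G(D_n)$. By Lemma~\ref{lem:disjoint} some alternative $a$ lies in all top sets of size $R_n$, and by Lemma~\ref{lem:top}(3) these sets cover $[n]$. So all vertices are within distance $R_n-1$ of $a$, and $\Delta_n\leq2R_n-2$. Theorem~\ref{thm:main} now bounds the expected positive part of $\Delta_n-2\log^*n$.

For the negative part, apply Proposition~\ref{prop:step}(1) to the singletons at the two ends of a longest path in $G(D_m)$. This gives $\Delta_n\geq\Delta_m+2$ with conditional probability at least $1-2^{m+3}(\log n)/n$. The proof of Corollary~\ref{cor:chain} therefore applies with $\Delta_n/2$ in place of $R_n$. It shows that $\PP(\Delta_n<2h)\leq C_0/\ell_h(n)$ whenever $\ell_h(n)\geq8$. This covers all $0\leq h\leq\log^*n-4$, and the bounds have a bounded sum.
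\end{proof}

\section{Discussion}

By Lemma~\ref{lem:disjoint}, the richness of a maximal Arrow's single-peaked domain measures how far two voters can disagree. It is the least $r$ for which any two admissible shortlists of length $r$ must overlap. In Black's domain two voters can split the alternatives into halves and prefer opposite ones. In a typical maximal domain, with the same number of orders, there is an alternative which every order places within roughly its first $\log^*n$ positions. The domains with richness close to that of Black's are thus very exceptional, although each fixed richness is eventually exceeded by almost all domains.

This has consequences for experiments. Sampling a maximal Arrow's single-peaked domain uniformly builds a strong consensus into the model before any voter is drawn. Similarly, a uniformly sampled regular vine of high dimension typically attaches almost all variables as leaves to a logarithmic number of hubs. Exhaustive enumeration gives little warning of the asymptotic picture. Richness 3 accounts for about 65\% of the classes at $n=9$, yet its share tends to zero like $1/n$.

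Our arguments rely on the fact that all maximal domains of the class have the same size and the same number of extensions. Maximal Condorcet domains in general vary in size, so they will need a different approach.

\begin{problem}
Determine the asymptotic distribution of the richness of a uniformly random maximal Condorcet domain.
\end{problem}

\begin{thebibliography}{99}

\bibitem{arrow} K. J. Arrow, \emph{Social Choice and Individual Values}, 2nd ed., Wiley, 1963.

\bibitem{BC} T. Bedford and R. M. Cooke, Vines: a new graphical model for dependent random variables, \emph{Annals of Statistics} 30 (2002), 1031--1068.

\bibitem{black} D. Black, On the rationale of group decision-making, \emph{Journal of Political Economy} 56 (1948), 23--34.

\bibitem{JCK} H. Joe, R. M. Cooke and D. Kurowicka, Regular vines: generation algorithm and number of equivalence classes, in \emph{Dependence Modeling: Vine Copula Handbook}, World Scientific, 2011.

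\bibitem{KS} A. Karpov and A. Slinko, Constructing large peak-pit Condorcet domains, \emph{Theory and Decision} 94 (2023), 97--120.

\bibitem{MRZ} K. Markstr\"om, S. Riis and B. Zhou, Arrow's single peaked domains, richness, and domains for plurality and the Borda count, arXiv:2401.12547, 2024.

\bibitem{MN} O. Morales-N\'apoles, Counting vines, in \emph{Dependence Modeling: Vine Copula Handbook}, World Scientific, 2011.

\bibitem{morris} R. Morris, Counting large numbers of events in small registers, \emph{Communications of the ACM} 21 (1978), 840--842.

\bibitem{slinko} A. Slinko, Condorcet domains satisfying Arrow's single-peakedness, \emph{Journal of Mathematical Economics} 84 (2019), 166--175.

\bibitem{TTT} H. M. Tran, T. N. Tran and S. Tsujie, An axiomatic framework from splitting and merging in MAT-labeled graphs, vines, and single-peaked domains, arXiv:2605.20629, 2026.

\bibitem{VN} T. Vatter and T. Nagler, Throwing vines at the wall: structure learning via random search, arXiv:2510.20035, 2025.

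\end{thebibliography}

\end{document}
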